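\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath, amssymb, bm}
\usepackage{tikz}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\bT}{\bm{T}}
\newcommand{\bS}{\bm{\Sigma}}
\newcommand{\cZ}{\mathcal{Z}}

\begin{document}
\title{A Short Proof of the Rate Bounds for\\ Arithmetic Sum over the Diamond Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Three independent uniform binary sources are to be added, with zero error, at the terminal of the diamond network. For variable-length codes in which the terminal reads until a stopping time, Tripathy and Ramamoorthy placed the computing capacity between $4/5$ and $8/9$. Their upper bound, and their later improvement of it, minimize entropy over a family of distributions. We give a proof of a few lines that involves no minimization and holds at every block length. It shows that the terminal of any valid code is missing, on average, at most $3/4$ of a bit out of every three input bits. We also give short proofs of the lower bound and of their theorem on the clumpy distribution.
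\end{abstract}

\section{Introduction}
In network function computation, a terminal needs a function of messages that originate at several nodes of a directed acyclic graph, and the intermediate nodes may code. One asks how many values of the function can be delivered per use of the network. A standard test case is the arithmetic sum of three bits over the diamond network of Fig.~\ref{fig:net}, in which one source reaches the terminal along two paths.

For zero-error codes of fixed length, Appuswamy \emph{et al.} \cite{AFKZ} found the capacity of this instance to be $\log_6 4$. Tripathy and Ramamoorthy \cite{TR16} took the inputs to be uniform, allowed variable-length codes, and obtained the bounds $4/5$ and $8/9$. Their converse bounds from below the entropy of the received symbols given the sum. To do so they identify an entropy-minimizing \emph{clumpy distribution} through the extreme points of a polytope, and then estimate its entropy by binomial sums. A separate argument by Lagrange duality controls the entropy of the stopping time for long blocks.

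The closest later work is \cite{TR18}, by the same authors, which treats arbitrary functions on this network in a rate-region model and tightens the converse. There the entropy is conditioned on the shared source as well as on the function value. It is bounded below by minimizing over a family of distributions using Schur-concavity, and is converted to expected length with a logarithmic correction. Guang, Yang and Zhang \cite{GYZ} obtain converses for uniquely decodable codes on arbitrary networks from the clique entropy of characteristic graphs. Both papers aim at far more generality than we do.

In this note we bound from above the entropy of what the terminal does \emph{not} learn. By the chain rule this is equivalent to the task in \cite{TR16}. It is easier, because an upper bound on entropy needs only a count of possibilities and no knowledge of their distribution. The terminal would know all three inputs if it were told the shared one, and the sum already gives away the shared bit whenever it equals $0$ or $3$, which happens a quarter of the time. The two edges into the terminal must therefore carry $3-3/4=9/4$ bits per sum, and the rate is at most $2/(9/4)=8/9$.

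\subsection{Main contribution}
\begin{itemize}
\item We prove the bounds $4/5$ and $8/9$ in the model of \cite{TR16}, for every code alphabet. The converse holds at every block length. It uses no extremal distribution, majorization, graph entropy or asymptotic estimate. The one structural fact it needs, Lemma~\ref{lem:inj}, is a form of \cite[Lemma~3]{TR16}, and conditioning on the shared source appears in \cite{TR18}. Our point is that this fact and a count of bits suffice.
\item The converse no longer needs the clumpy distribution. Since its extremal property is a theorem of \cite{TR16} in its own right, we prove that too, with uniqueness, by a single exchange.
\end{itemize}
Section~\ref{sec:setup} fixes the model and states the theorem. Section~\ref{sec:upper} derives the converse from an entropy bound proved in Section~\ref{sec:entropy}. Section~\ref{sec:lower} gives the code, and Section~\ref{sec:concl} closes with what remains open. The Appendix, on which nothing else depends, refines the count for codes in which each edge carries its own uniquely decodable codeword.

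\section{Problem formulation}\label{sec:setup}
\begin{figure}[!t]
\centering
\begin{tikzpicture}[>=stealth, v/.style={circle,draw,minimum size=6.5mm,inner sep=0pt}]
\node[v,label=above:$X_3$] (c) at (0,1.1) {$s_3$};
\node[v,label=left:$X_1$] (a) at (-1.3,0) {$s_1$};
\node[v,label=right:$X_2$] (b) at (1.3,0) {$s_2$};
\node[v] (t) at (0,-1.1) {$t$};
\draw[->] (c)--(a); \draw[->] (c)--(b);
\draw[->] (a)--node[below left]{$Z_1$}(t);
\draw[->] (b)--node[below right]{$Z_2$}(t);
\end{tikzpicture}
\caption{The diamond network. Node $t$ computes $X_1+X_2+X_3$.}\label{fig:net}
\end{figure}
We use the model of \cite{TR16}. The input $\bX=(\bX_1,\bX_2,\bX_3)$ consists of three independent uniform vectors in $\{0,1\}^k$. Node $s_j$ observes $\bX_j$, and $s_3$ passes $\bX_3$ to both $s_1$ and $s_2$. The terminal wants the componentwise integer sum $\bS=\bX_1+\bX_2+\bX_3$. The code alphabet $\cZ$ is finite, with $|\cZ|\ge 2$. Logarithms are to base $2$, and $\bm v(i)$ is the $i$th component of $\bm v$.

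\begin{definition}
In a \emph{$(k,N)$ code}, node $s_j$, for $j=1,2$, sends a string $\bZ_j=\phi_j(\bX_j,\bX_3)$ over $\cZ$. The terminal reads the pairs $(\bZ_1(1),\bZ_2(1)),(\bZ_1(2),\bZ_2(2)),\dots$ and stops after $N$ of them. Here $N$ is a stopping time: the first $n$ pairs determine whether $N=n$. The \emph{transcript} $\bT\in(\cZ^2)^N$ is the sequence of pairs read. The code has \emph{zero error} if $\bS$ is a function of $\bT$.
\end{definition}

\begin{definition}
The \emph{rate} of a $(k,N)$ code is $k/(\E N\log|\cZ|)$. The \emph{computing capacity} $\mathcal C$ is the supremum of the rates of zero-error codes, over all $k\geq1$.
\end{definition}

\begin{theorem}[Tripathy and Ramamoorthy \cite{TR16}]\label{thm:main}
In this model, $4/5\le\mathcal C\le 8/9$.
\end{theorem}

Every input has positive probability, so a zero-error code is correct on every input.

\section{Upper bound on computing capacity}\label{sec:upper}
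Fix a zero-error code. Section~\ref{sec:entropy} shows that
\begin{equation}\label{eq:missing}
H(\bX|\bT)\le 3k/4 .
\end{equation}
Since $\bT$ is a function of $\bX$, this and Lemma~\ref{lem:prefix} below give
\begin{equation}\label{eq:chain}
3k=H(\bT)+H(\bX|\bT)\le 2\,\E N\log|\cZ|+3k/4 .
\end{equation}
Hence $k/(\E N\log|\cZ|)\le 8/9$, which is the upper bound in Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:prefix}
$H(\bT)\le 2\,\E N\log|\cZ|$.
\end{lemma}
\begin{IEEEproof}
Because $N$ is a stopping time, no transcript is a proper prefix of another. A random word from a prefix-free set over an alphabet of size $D$ has entropy at most $\log D$ times its mean length \cite[Thm.~5.3.1]{CT}. Here $D=|\cZ|^2$.
\end{IEEEproof}

\section{Upper bound on conditional entropy}\label{sec:entropy}
We first show that $\bX_3$ is all the terminal lacks. The proof is the usual cut-and-paste argument of communication complexity \cite[Ch.~1]{KN}.

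\begin{lemma}\label{lem:inj}
In a zero-error code, $\bT$ and $\bX_3$ determine $\bX$.
\end{lemma}
\begin{IEEEproof}
Let $(\bx_1,\bx_2,\bx_3)$ and $(\bx_1',\bx_2',\bx_3)$ have the same transcript. On the input $(\bx_1',\bx_2,\bx_3)$, each encoder sees what it saw on one of these two inputs. So the terminal reads that same transcript and stops at its end. The three inputs therefore have the same sum, which forces $\bx_1=\bx_1'$ and $\bx_2=\bx_2'$.
\end{IEEEproof}

By Lemma~\ref{lem:inj}, and since $\bT$ determines $\bS$,
\begin{equation}\label{eq:single}
H(\bX|\bT)=H(\bX_3|\bT)\le\sum_{i=1}^k H(\bX_3(i)|\bS(i)).
\end{equation}
With probability $1/4$ we have $\bS(i)\in\{0,3\}$, and then $\bX_3(i)$ is known. Otherwise its entropy is at most one bit. Each term of the sum is thus at most $3/4$. This proves \eqref{eq:missing} and completes the converse.

\emph{Remark.} Given $\bS(i)=1$, or given $\bS(i)=2$, the bit $\bX_3(i)$ has probabilities $1/3$ and $2/3$ in some order. Each term in \eqref{eq:single} therefore equals $\frac34\log3-\frac12$. Using this value in \eqref{eq:chain} gives
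\[
\mathcal C\le \frac{8}{14-3\log 3}<0.866 .
\]
As $H(\bS)=(3-\frac34\log3)k$, it also gives
\[
H(\bT|\bS)=H(\bT)-H(\bS)\ge k/2
\]
for every $k$, which implies the lower bound $\frac34(\log3-1)k$ used in \cite{TR16}. We do not claim the improved constant as new: $k/2$ is exactly $H(\bT|\bS,\bX_3)$, the counterpart of the quantity studied in \cite{TR18}.

\subsection{The clumpy distribution}
This subsection is not needed for Theorem~\ref{thm:main}. Let $n_1,\dots,n_r\in\{1,\dots,L\}$ and $M=\sum_i n_i$. Let $\mathcal P$ be the set of distributions $\frac1M\sum_i\bm e_i$, where $\bm e_i\in\{0,1\}^L$ has exactly $n_i$ ones. The clumpy distribution $\bm p^\star$ is the member of $\mathcal P$ obtained when every $\bm e_i$ has its ones in the first $n_i$ positions. In \cite{TR16}, $n_i$ counts the inputs with a given sum and the $i$th possible value of $\bx_3$.

\begin{theorem}[{\cite[Thm.~1]{TR16}}]
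The minimizers of entropy on $\mathcal P$ are exactly the permutations of $\bm p^\star$.
\end{theorem}
\begin{IEEEproof}
The set $\mathcal P$ is finite and closed under permuting coordinates. Take any minimizer $\bm p=\frac1M\sum_i\bm e_i$, and permute coordinates so that it is nonincreasing. Suppose that $\bm e_i(a)=0$ and $\bm e_i(b)=1$ for some $i$ and some $a<b$. Exchanging these two entries keeps us in $\mathcal P$ and moves mass $1/M$ from $\bm p(b)$ to $\bm p(a)\ge\bm p(b)$. Since $-u\log u$ is strictly concave, the entropy strictly decreases, a contradiction. So every $\bm e_i$ has its ones first, and $\bm p=\bm p^\star$.
\end{IEEEproof}

The exchange is the classical transfer step from the theory of majorization \cite{MOA}. Applied to a minimizer, it has to be made only once. Entropy is strictly concave, so the minimizers over the convex hull of $\mathcal P$ are the same.

\section{Lower bound on computing capacity}\label{sec:lower}
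We use the splitting of \cite{AFKZ} and compress it as in \cite{TR16}, with a Shannon code in place of typical sets. Let $k$ be even. Node $s_1$ forms $\bm V_1$ by adding $\bX_3$ to $\bX_1$ in the first $k/2$ components only. Node $s_2$ forms $\bm V_2$ by adding $\bX_3$ to $\bX_2$ in the last $k/2$ components only. Then $\bm V_1+\bm V_2=\bS$.

A sum of two fair bits takes the value $1$ with probability $1/2$, and each of $0$ and $2$ with probability $1/4$. Hence the observed value of $\bm V_j$ has probability $2^{-B_j}$, where $B_j-k$ is binomial with parameters $k/2$ and $1/2$. In particular, $B_j$ has mean $5k/4$ and variance $k/8$.

By Kraft's inequality there is a prefix-free code for $\bm V_j$ over $\cZ$ with lengths $\lceil B_j/\log|\cZ|\rceil$ \cite[Sec.~5.4]{CT}. Node $s_j$ sends its codeword, padded with a fixed symbol to length $2k$. The terminal stops as soon as both codewords are complete. This is a stopping time, and the code has zero error. Applying $\max(a,b)\le\sqrt{a^2+b^2}$ to the variables $B_j-5k/4$, and then Jensen's inequality, we get
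\begin{align*}
\E N\log|\cZ|&\le \E\max(B_1,B_2)+\log|\cZ|\\
&\le 5k/4+\sqrt k/2+\log|\cZ| .
\end{align*}
Letting $k\to\infty$ gives $\mathcal C\ge4/5$, and Theorem~\ref{thm:main} is proved.

\section{Conclusions and future work}\label{sec:concl}
The bound $8/9$ expresses a simple fact: a terminal that computes the sum has learned at least $9/4$ of every three input bits. We have not determined $\mathcal C$. The Appendix lowers the bound on the rate to $0.814$ when the two codewords are delimited separately. That argument does not carry over to a joint stopping time, since pasting together parts of two different transcripts need not make the terminal stop. It would be interesting to know whether $4/5$ is optimal in either model.

\appendix[Separately delimited codewords]
In \cite{TR18,GYZ} the terminal receives two complete codewords, and each edge is charged for its own. In that setting, counting the inputs that the terminal cannot tell apart gives more.

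\begin{proposition}
Let $\bX$ be uniform as above, let $\bZ_j=\phi_j(\bX_j,\bX_3)$ for $j=1,2$, and suppose that $(\bZ_1,\bZ_2)$ determines $\bS$. Then
\[
H(\bZ_1,\bZ_2)\ge (13-2\log3)\,k/4 .
\]
If, moreover, the image of each $\phi_j$ is a uniquely decodable code over $\cZ$ and $\bZ_j$ has mean length $\ell_j$, then
\[
\frac{k}{\max(\ell_1,\ell_2)\log|\cZ|}\le\frac{8}{13-2\log3}<0.814 .
\]
\end{proposition}
\begin{IEEEproof}
Let $K$ be the number of inputs that have the same pair of codewords as $\bX$, so that $H(\bZ_1,\bZ_2)=3k-\E\log K$. By the argument of Lemma~\ref{lem:inj}, these inputs have distinct third components.

Condition on $\bX_3=\bx_3$. For $S\subseteq\{1,\dots,k\}$, let $\bx_3'$ be $\bx_3$ with the bits in $S$ flipped, and put
\[
R_j=\{(\bx_j,\bx_j'):\phi_j(\bx_j,\bx_3)=\phi_j(\bx_j',\bx_3')\},\quad j=1,2.
\]
Suppose that both sets are nonempty. Any pair from $R_1$ and any pair from $R_2$ give two inputs with the same codewords, so
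\[
(\bx_1-\bx_1')+(\bx_2-\bx_2')=\bx_3'-\bx_3 .
\]
Varying one pair at a time shows that $\bx_j-\bx_j'$ is a constant $\bm d_j\in\{-1,0,1\}^k$ on $R_j$. For $i\in S$ the $i$th component of the right side is $\pm1$, so it equals $\bm d_j(i)$ for some index $j=j(S,i)$. For this index, $\bx_j(i)=\bx_3'(i)\ne\bx_3(i)$ throughout $R_j$. If either set is empty, then $\bx_3'$ contributes nothing to $K$, and we set $j(S,i)=1$. Writing $\bm Y_j=\bX_j\oplus\bX_3$, we conclude that
\[
K\le\sum_S\prod_{i\in S}\bm Y_{j(S,i)}(i).
\]
Now condition also on $\bm U=\bm Y_1+\bm Y_2$. Different components $i$ remain independent, and by symmetry $\bm Y_1(i)$ and $\bm Y_2(i)$ both have conditional mean $\bm U(i)/2$. Therefore
\[
\E[K|\bX_3,\bm U]\le\prod_{i=1}^k\bigl(1+\bm U(i)/2\bigr).
\]
Since $\bm U(i)$ equals $0,1,2$ with probabilities $\frac14,\frac12,\frac14$, Jensen's inequality gives $\E\log K\le(\frac12\log\frac32+\frac14)k$. This is the first claim. The second follows from it, because a uniquely decodable code satisfies $H(\bZ_j)\le\ell_j\log|\cZ|$ \cite[Sec.~5.5]{CT}.
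\end{IEEEproof}
\end{document}
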